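# A penalty decomposition derivative-free method for nonsmooth partially separable functions over a convex set: convergence and evaluation complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization over a convex set of a sum of $m$ black-box functions, each depending on at most $d$ variables. For smooth coercive terms, Cecere, Lapucci, Pucci and Sciandrone proved that a derivative-free penalty decomposition method converges to stationary points. We give a deterministic penalty decomposition method with the same guarantee for locally Lipschitz terms: every limit point is Clarke–Jahn stationary for the original problem. For Lipschitz terms with $s$ coupled and $p$ private variables each, relative accuracy $1/\kappa$ costs $\tilde O(m\kappa^{s+p/2+1})$ evaluations. Neither the coefficient of $s$ nor that of $p$ can be lowered. In particular, over general convex sets the optimal exponent of the cost per term lies between $d-2$ and $d+1$, whereas previous lower bounds give about $d/2$.

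**AMS classification:** 90C56, 90C30, 90C26, 90C60

## 1. Introduction

This paper concerns the problem

$$\min_{x\in X}\ f(x)=\sum_{j=1}^m f_j(x_{S_j}),\tag{1}$$

where $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and the nonempty index sets $S_j$ cover $\{1,\dots,n\}$ and have at most $d$ elements. The terms $f_j$ are locally Lipschitz and can be accessed only through their values. The projection onto $X$ is available. The choice $S_j=\{1,\dots,n\}$ gives a general finite sum.

Derivative-free methods are surveyed in [13], and partial separability is exploited in [17]. Our starting point is the work of Cecere, Lapucci, Pucci and Sciandrone [2], which combines penalty decomposition [16] with coordinate line searches. Its main result (Proposition 2.4, together with Section 3) assumes coercive terms with Lipschitz gradients. It shows that the iterates have limit points, all of which are feasible and stationary. No rate is given.

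For nonsmooth functions, the direct search methods of [1, 8] obtain Clarke–Jahn stationarity asymptotically, along subsequences with dense directions. The derivative-free ADMM of [9] allows nonsmooth terms and obtains approximate Clarke stationarity of a split formulation. Remark 2 shows that stationarity after splitting can be strictly weaker than stationarity for (1).

Finite-time results use the approximate stationarity of Goldstein [10, 18]. Randomized methods attain it with polynomially many function values [14]. Deterministic methods are more limited [11]. For an $L$-Lipschitz function on $\mathbb R^n$, Kornowski [12] and Ding and Yuan [4] recently proved lower bounds of the form $(cL/\epsilon)^{n/2}$ and $(cL/\epsilon)^{(n-2)/2}$, respectively. Constrained problems are treated in [5]. The best deterministic upper bound that we know of is [4, Theorem 2.3],

$$1+\Big(1+\frac{2\Delta}{\delta\epsilon}\Big)\Big(1+\frac{4L}{\epsilon}\Big)^n,$$

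where $\Delta$ is the initial gap and $\delta$ is the Goldstein radius. Applied to (1), these results give an upper exponent $n+1$ and, by using a single term, a lower exponent of about $d/2$.

Call a variable *private* if it enters only one term and is not restricted by $X$, and *coupled* otherwise. Let $f_j$ have $s_j$ coupled and $p_j$ private variables. We prove the following.

1. The convergence conclusion of [2] holds for a deterministic penalty decomposition method without differentiability and under a weaker coercivity assumption (Theorem 3.4).
2. The exponent $n+1$ can be replaced by $\max_j(s_j+p_j/2)+1$ (Theorem 4.1).
3. Both coefficients in this exponent are optimal among bounds linear in $m$ (Theorem 4.4). For coupled variables, this asymptotically doubles the known lower exponent.

Our measure of cost is the number of evaluations of individual terms. The main method also solves an auxiliary problem that requires no evaluations but may be combinatorially hard. A variant that avoids it is given in Proposition 4.2. For smooth terms, we do not claim a better rate than that of finite-difference methods.

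Section 2 presents the sequential penalty scheme, which is analyzed in Section 2.1. Section 3 introduces the inner solver, with its analysis in Section 3.1 and its stopping condition in Section 3.2. Section 4 contains the complexity bounds, and Section 5 concludes.

#### Notation

The Euclidean norm is $\|\cdot\|$, and $\|x\|_S=\max_j\|x_{S_j}\|$. Thus $\|x\|_S\le\|x\|\le\sqrt m\|x\|_S$. We write $\Pi_X$ for the projection onto $X$, $N_X$ for the normal cone, and $\partial$ for the Clarke subdifferential [3]. The Goldstein subdifferential is $\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|z-x\|\le\delta}\partial f(z)$. A point is $(\delta,\epsilon)$-Goldstein stationary if this set contains a vector of norm at most $\epsilon$.

## 2. A penalty decomposition approach for nonsmooth terms

A point $x\in X$ is *stationary* for (1) if, for every $v\in X-x$,

$$\limsup_{\substack{z\to x,\ v'\to v,\ t\downarrow0\\ z,\ z+tv'\in X}}\frac{f(z+tv')-f(z)}{t}\ge0.\tag{2}$$

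This is the Clarke–Jahn condition (cf. [1, 8]), written with perturbed directions. It involves only feasible values of $f$, and every local minimizer satisfies it.

A point $x\in X$ is *$(\delta,\epsilon)$-stationary* if, for every $v\in X-x$ with $\|v\|_S\le\delta$, there are $z$ and $t\in(0,1]$ such that

$$z,\ z+tv\in X,\qquad \|z-x\|_S\le\delta,\qquad f(z+tv)-f(z)\ge-t\epsilon\delta.\tag{3}$$

**Remark 1.** The left side of (2) is at most the Clarke directional derivative of $f$. Hence (2) implies $0\in\partial f(x)+N_X(x)$. For continuously differentiable $f$, it is equivalent to $x=\Pi_X[x-\nabla f(x)]$, the condition used in [2].

If $X=\mathbb R^n$, a $(\delta,\epsilon)$-stationary point is $(2\sqrt m\delta,\epsilon)$-Goldstein stationary. Indeed, let $g\neq0$ be the shortest element of $\partial_{2\sqrt m\delta}f(x)$ and take $v=-\delta g/\|g\|$. Lebourg's mean value theorem [3, Theorem 2.3.7] gives $f(z+tv)-f(z)\le-t\delta\|g\|$ in (3), so $\|g\|\le\epsilon$.

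Write $x=(c,u_1,\dots,u_m)$, where $c$ collects the coupled variables and $u_j\in\mathbb R^{p_j}$ the private variables of $f_j$. Then $X=C\times\mathbb R^{p_1}\times\dots\times\mathbb R^{p_m}$ with $C$ closed and convex. Let $c_j\in\mathbb R^{s_j}$ be the part of $c$ that enters $f_j$. A private variable may always be treated as coupled.

Following [2], we give each term its own copy $y_j$ of $c_j$. Private variables need no copy. The penalty function is

$$P_\tau(x,y)=\sum_{j=1}^m\Big[f_j(y_j,u_j)+\frac\tau2\|y_j-c_j\|^2\Big].\tag{4}$$

**Remark 2.** For nonsmooth terms, even exact local minimization of $P_\tau$ is insufficient. Let $X=\mathbb R$ and

$$g(t)=2\operatorname{dist}\big(t,\{0,1,\tfrac12,\tfrac14,\dots\}\big),\qquad f_1(t)=t^2+t+g(t),\qquad f_2(t)=t^2-g(t).$$

Both terms are coercive. Consider the point $y_1=2^{-i}$, $y_2=3\cdot2^{-i-1}$, $x=(y_1+y_2)/2$. Near it, $P_\tau$ is the sum of $2|y_1-2^{-i}|+2|y_2-3\cdot2^{-i-1}|$ and a convex quadratic. At this point, the partial derivative of the quadratic in $x$ is zero, and those in $y_1,y_2$ tend to $1,0$ as $i\to\infty$. So, for each $\tau$, the point is a local minimizer of $P_\tau$ when $i$ is large. These minimizers converge to $0$, although $f(t)=2t^2+t$ has $f'(0)=1$.

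We avoid this failure by testing steps whose length $\delta$ is much larger than $1/\tau$, the typical distance between the copies.

> **Algorithm 1: Sequential penalty scheme**
>
> **Input:** sequences with $0<\delta_k\le1\le\tau_k\delta_k$.
>
> For $k=1,2,\dots$, find $x^k\in X$ and $y^k$ such that
> $$P_{\tau_k}(x^k,y^k)\le\bar P,\tag{5}$$
> and such that, for every $v\in X-x^k$ with $\|v\|_S\le\delta_k$, some point $z$ with the same coupled part as $x^k$ satisfies
> $$\|z-x^k\|_S\le\delta_k,\qquad f(z+v)\ge P_{\tau_k}(z,y^k)-\gamma/\tau_k.\tag{6}$$

The constants $\bar P$ and $\gamma$ must not depend on $k$. The inner solver of Section 3 will not need to know them.

### 2.1. Convergence analysis

**Assumption 1.** The level sets $\{(x,y):x\in X,\ P_1(x,y)\le\alpha\}$ are bounded.

This holds under the assumption of [2] that all terms are coercive. In that case the terms are bounded below, so a bound on $P_1$ bounds every $(y_j,u_j)$ and then every $c_j$.

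It also holds if the terms are $L$-Lipschitz and $f$ has bounded level sets on $X$. In that case, with $r_j=\|y_j-c_j\|$,

$$P_\tau(x,y)\ge f(x)+\sum_j\Big(\frac\tau2r_j^2-Lr_j\Big)\ge f(x)-\frac{mL^2}{2\tau},\tag{7}$$

so a bound on $P_1$ bounds $x$ and then every $r_j$.

**Proposition 2.1.** *Suppose that $(x,y)$ satisfies condition (6) with parameters $\tau,\delta,\gamma$. Suppose also that each $f_j$ is $L$-Lipschitz on the ball with centre $x_{S_j}$ and radius $\delta+\|y_j-c_j\|$. Then $x$ is $(\delta,\epsilon)$-stationary with*

$$\epsilon=\frac{\gamma+mL^2/2}{\tau\delta}.$$

*Proof.* The point $z$ in (6) has the same coupled part as $x$, so $z$ and $z+v$ are feasible. The ball for $f_j$ contains both $z_{S_j}$ and the point obtained from it by replacing $c_j$ with $y_j$. Hence (7) holds at $(z,y)$. Combining it with (6) gives (3) with $t=1$. ∎

**Proposition 2.2.** *Let Assumption 1 hold, and let $\delta_k\to0$ and $\tau_k\delta_k\to\infty$. Then the sequence of Algorithm 1 is bounded. Every limit point $(x^*,y^*)$ satisfies $y_j^*=c_j^*$ for all $j$, and $x^*$ is stationary for (1).*

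*Proof.* Since $\tau_k\ge1$, condition (5) keeps the sequence in a compact level set of $P_1$. In particular, $P_1$ is bounded below along it. Since $\tau_k\to\infty$ and

$$\frac{\tau_k-1}{2}\sum_j\|y_j^k-c_j^k\|^2\le\bar P-P_1(x^k,y^k),$$

we get $y_j^k-c_j^k\to0$.

The balls in Proposition 2.1 lie in a fixed bounded set, so one constant $L$ works for all $k$. Thus $x^k$ is $(\delta_k,\epsilon_k)$-stationary with $\epsilon_k\to0$.

Pass to a subsequence with $x^k\to x^*$, and fix $v\in X-x^*$. Put $v^k=x^*+v-x^k$, and choose $D\ge\max\{1,\sup_k\|v^k\|_S\}$. By convexity, the step $\delta_kv^k/D$ is admissible in (3). We obtain $z^k\to x^*$ and $0<t_k\le\delta_k/D$ with $z^k,z^k+t_kv^k\in X$ and

$$\frac{f(z^k+t_kv^k)-f(z^k)}{t_k}\ge-D\epsilon_k.$$

Since $v^k\to v$, this proves (2). ∎

## 3. A derivative-free pool search algorithm for penalty subproblems

Fix $\tau$ and $\delta$ with $M=\tau\delta\ge1$. For $p\ge1$, define the set of lattice steps

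$$G_p=\big\{w\in(\tau\sqrt p)^{-1}\mathbb Z^p:\ \|w\|\le\delta\big\},$$

and let $G_0=\{0\}$. Rounding coordinates towards zero shows that every vector of norm at most $\delta$ is within $1/\tau$ of $G_p$.

The lattice cubes centred at the points of $G_p$ lie in a ball of radius $\delta+1/(2\tau)$. The unit ball has volume at most $(2\pi e/p)^{p/2}$. Therefore

$$|G_p|\le(2\pi e)^{p/2}(M+\tfrac12)^p\le(7M)^p.\tag{8}$$

A *pool* in $\mathbb R^p$ is a set $A$ of $T=\lceil|G_p|^{1/2}\rceil$ points with a designated centre $u\in A$ such that $A\subseteq u+G_p$. A translate of a pool is a pool.

We represent the private variables of each term by a pool instead of a single point. One large function value can then reject many steps at once, one for each point of the pool.

The subroutine *Pool-Search* takes a function $\varphi$ and a pool $A$. It returns a pool $A'$ such that

$$\max_{A'}\varphi\le\min_{w\in G_p}\ \max_{A+w}\varphi+\frac1\tau.\tag{9}$$

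The inner solver uses the merit function

$$\Phi=\sum_j\Big[\max_{a\in A_j}f_j(y_j,a)+\frac\tau2\|y_j-c_j\|^2\Big].$$

> **Algorithm 2: Derivative-free penalty minimization**
>
> **Input:** $x^0=(c^0,u^0)\in X$, $\tau$, $\delta$.
>
> Set $c=c^0$ and $y_j=c_j$, and choose any pool $A_j$ with centre $u_j^0$. Then repeat:
>
> 1. For each $j$ and each $b_j\in c_j+G_{s_j}$, let $A_j(b_j)$ be the output of Pool-Search for $f_j(b_j,\cdot)$ and $A_j$. Set $\psi_j(b_j)=\max_{a\in A_j(b_j)}f_j(b_j,a)$.
> 2. Over these values of $b_1,\dots,b_m$ and over $c'\in C$, minimize to within $m/\tau$ the function
> $$\Psi(c',b)=\sum_j\Big[\psi_j(b_j)+\frac\tau2\|b_j-c'_j\|^2\Big].$$
> 3. If $\Psi(c',b)>\Phi-m/\tau$, return $x=(c,u)$ and $y$, where $u_j$ is the centre of $A_j$.
> 4. Otherwise set $c=c'$, $y_j=b_j$ and $A_j=A_j(b_j)$.

Step 2 requires no evaluations. For each of the finitely many choices of $b$, it is a strongly convex quadratic problem in $c'$, which finitely many projected gradient steps solve to the required accuracy. If $C$ is a box and only consecutive terms share variables, the whole step is a shortest path problem.

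Pool-Search is built from a threshold test. During a test, $\mathrm{Lo}$ and $\mathrm{Hi}$ denote the sets of evaluated points with $\varphi\le\lambda$ and $\varphi>\lambda$, respectively. A step $w\in G_p$ is *alive* if $(A+w)\cap\mathrm{Hi}=\emptyset$. It is *fresh* if it is alive and $|(A+w)\cap\mathrm{Lo}|\le T/2$.

> **Algorithm 3: Pool-Test**
>
> **Input:** $\varphi$, a pool $A$, a threshold $\lambda$. Set $\mathrm{Lo}=\mathrm{Hi}=\emptyset$.
>
> While $\mathrm{Lo}$ contains no pool and some step is alive:
>
> - if there are fresh steps, evaluate a new point that lies in $A+w$ for as many fresh $w$ as possible;
> - otherwise, take an alive $w$ and evaluate a new point of $A+w$.
>
> Return a pool contained in $\mathrm{Lo}$ if there is one. Otherwise report failure.

The first rule is the classical greedy covering rule [15].

To carry out Pool-Search, compute $\lambda_0=\max_A\varphi$. Call an integer $i\ge1$ *good* if the test with $\lambda=\lambda_0-i/\tau$ returns a pool, and *bad* otherwise. Declare $0$ good, with pool $A$. Try $i=1,2,4,\dots$ until a bad integer appears. Then bisect to find a good $i$ such that $i+1$ is bad, and return the pool of $i$. When $p=0$, Pool-Search is a single evaluation.

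### 3.1. Analysis of the search

**Proposition 3.1.** *Let $p\ge1$ and $N=|G_p|$. Algorithm 3 is well defined and stops after at most*

$$5^p\sqrt N\,(7+2\ln N)$$

*evaluations. If it reports failure, then $\max_{A+w}\varphi>\lambda$ for all $w\in G_p$.*

*Proof.* If $w$ is alive and all of $A+w$ has been evaluated, then $\mathrm{Lo}$ contains the pool $A+w$. So a new point is always available inside the loop. Failure means that no step is alive, which gives the last claim.

All evaluated points lie in $Z=A+G_p$. This set lies in a translate of the lattice and in a ball of radius $2\delta$. For any $Z'\subseteq Z$, take a maximal subset with pairwise distances greater than $\delta$. By comparing volumes, it has at most $5^p$ points. Hence $Z'$ is covered by at most $5^p$ sets $z+G_p$ with $z\in Z'$.

This has two consequences. First, $|Z|\le5^pN$. Second, every subset of $Z$ with more than $5^p(T-1)$ points contains a pool. Thus $|\mathrm{Lo}|\le5^pT$ at termination.

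It remains to count the points of $\mathrm{Hi}$. A step that ceases to be fresh never becomes fresh again. Suppose that there are $F>0$ fresh steps. Each corresponding translate has at least $T/2$ unevaluated points. The selected point therefore lies in at least $FT/(2|Z|)$ of these translates. If it enters $\mathrm{Hi}$, all those steps cease to be alive. So the first rule contributes at most

$$1+\frac{2|Z|}{T}\ln N\le1+2\cdot5^p\sqrt N\ln N$$

points to $\mathrm{Hi}$.

Each point contributed by the second rule eliminates an alive step with $|(A+w)\cap\mathrm{Lo}|>T/2$. For the final set $\mathrm{Lo}$,

$$\sum_w|(A+w)\cap\mathrm{Lo}|\le T|\mathrm{Lo}|,$$

so there are at most $2|\mathrm{Lo}|$ such steps. Adding the three counts and using $T\le2\sqrt N$ proves the bound. ∎

**Proposition 3.2.** *Pool-Search terminates and satisfies (9). If $\varphi$ is $1$-Lipschitz, it uses at most $C_1^pM^{p/2}(\log_2 2M)^2$ evaluations, where $C_1$ is an absolute constant.*

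*Proof.* The case $p=0$ is immediate. Otherwise, since $Z=A+G_p$ is finite, all large integers are bad. For the final $i$,

$$\max_{A'}\varphi\le\lambda_0-\frac i\tau,\qquad \min_{w}\max_{A+w}\varphi>\lambda_0-\frac{i+1}\tau,$$

which gives (9).

The set $Z$ contains $A$ and has diameter at most $4\delta$. If $\varphi$ is $1$-Lipschitz, every $i>4M$ is therefore bad, and at most $1+2\log_2(8M)$ tests are made. The bound follows from Proposition 3.1 and (8). ∎

### 3.2. Inner stopping condition

Condition (6) concerns infinitely many steps and an unknown constant. The next result shows that the computable test in Step 3 certifies it.

**Proposition 3.3.** *Suppose that Algorithm 2 returns $(x,y)$, and that each $f_j$ is $L$-Lipschitz on the ball with centre $x_{S_j}$ and radius $3\delta$. Then (6) holds with $\gamma=m(2L+7/2)$.*

*Proof.* Let $v=(\hat c,w_1,\dots,w_m)\in X-x$ with $\|v\|_S\le\delta$. For each $j$, choose $b_j\in c_j+G_{s_j}$ within $1/\tau$ of $c_j+\hat c_j$, and $\tilde w_j\in G_{p_j}$ within $1/\tau$ of $w_j$.

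Let $a_j\in A_j$ maximize $f_j(b_j,a+\tilde w_j)$, and put $z=(c,a_1,\dots,a_m)$. Then $\|z-x\|_S\le\delta$. By (9) and Lipschitz continuity,

$$\psi_j(b_j)\le f_j(b_j,a_j+\tilde w_j)+\frac1\tau\le f_j\big((z+v)_{S_j}\big)+\frac{2L+1}\tau.$$

At $(c+\hat c,b)$, each penalty term is at most $1/(2\tau)$. Hence

$$\min\Psi\le f(z+v)+\frac{m(2L+3/2)}{\tau}.$$

On the other hand, Steps 2 and 3 give

$$\min\Psi>\Phi-\frac{2m}\tau\ge P_\tau(z,y)-\frac{2m}\tau.$$

The two inequalities prove the claim. ∎

We now have the main convergence result. The method in it uses no Lipschitz constant.

**Theorem 3.4.** *Let the $f_j$ be locally Lipschitz and let Assumption 1 hold. Take $0<\delta_k\le1\le\tau_k\delta_k$ with $\delta_k\to0$ and $\tau_k\delta_k\to\infty$. Let $(x^k,y^k)$ be computed by Algorithm 2 from $x^0\in X$ with parameters $\tau_k,\delta_k$.*

*Then each inner run is finite and the sequence has limit points. Every limit point $(x^*,y^*)$ satisfies $y_j^*=c_j^*$ for all $j$, and $x^*$ is stationary for (1).*

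*Proof.* In every run, the initial merit is at most

$$\bar P=\sum_j\max_{\|a-u_j^0\|\le1}f_j(c_j^0,a).$$

Each execution of Step 4 lowers $\Phi$ by at least $m/\tau_k$. Each pool contains its centre, so

$$P_1(x,y)\le P_{\tau_k}(x,y)\le\Phi\le\bar P$$

throughout the run. By Assumption 1, $P_1$ is bounded below on this level set. Hence the run is finite and (5) holds.

The outputs are bounded, so Proposition 3.3 applies with one constant $L$ for all $k$. Thus (6) holds with $\gamma$ independent of $k$, and Proposition 2.2 applies. ∎

Any warm start whose initial merit is at most $\bar P$ may replace the restart from $x^0$.

## 4. Evaluation complexity for partially separable functions

In this section the terms are $L$-Lipschitz and $f(x^0)-\inf_Xf\le\Delta$. Assumption 1 is not needed. Since $f$ is $mL$-Lipschitz for $\|\cdot\|_S$, the inverse relative accuracy is

$$\kappa=mL/\epsilon.$$

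### 4.1. Upper bounds

**Theorem 4.1.** *Let $\delta>0$ and $\kappa\ge2$. Apply Algorithm 2 to the functions $f_j/L$ with $\tau=6\kappa/\delta$. It returns a $(\delta,\epsilon)$-stationary point of (1) after at most*

$$C_2^{\,d}\Big(\kappa+\frac{\Delta}{\delta\epsilon}\Big)(\log_2\kappa)^2\sum_{j=1}^m\kappa^{\,s_j+p_j/2}\tag{10}$$

*evaluations of individual terms, where $C_2$ is an absolute constant.*

*Proof.* After scaling, we may assume $L=1$. The initial merit is at most $f(x^0)+m\delta$. By (7), the merit is always at least $\inf_Xf-m/(2\tau)$. So Step 4 is executed at most

$$\frac\tau m\Big(\Delta+m\delta+\frac m{2\tau}\Big)=\frac{6\Delta}{\delta\epsilon}+6\kappa+\frac12$$

times.

Here $M=6\kappa$. By (8), each iteration calls Pool-Search at most $(42\kappa)^{s_j}$ times for term $j$. Proposition 3.2 then gives (10), which also absorbs the cost of the initial merit.

Finally, Propositions 3.3 and 2.1 show that the output is stationary with radius $\delta$ and tolerance $6m/(\tau\delta)=\epsilon$. ∎

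For example, many test problems in the revised version of [2] are unconstrained chains in which consecutive terms share one variable. There $s_j\le2$, so the exponent of $1/\epsilon$ in (10) is at most $d/2+2$, however large $n$ is.

If subgradients at infeasible points are accepted in the stationarity condition, Step 2 can be avoided. The tool is classical Steklov averaging [7], which preserves the structure of (1).

**Proposition 4.2.** *Let $\delta>0$ and $\kappa\ge2$. A deterministic method finds $x\in X$ with $\operatorname{dist}(0,\partial_\delta f(x)+N_X(x))\le\epsilon$ using*

$$O_d\Big(m\Big(\kappa+\frac{\sqrt n\,\Delta}{\delta\epsilon}\Big)\kappa^d\Big)$$

*evaluations, arithmetic operations and projections.*

*Proof.* Let $\sigma=\delta/\sqrt n$ and $F(x)=\mathbb E f(x+\sigma U)$, with $U$ uniform on $[-1,1]^n$. Then

$$\nabla F(x)=\mathbb E\nabla f(x+\sigma U)\in\partial_\delta f(x),\qquad |F-f|\le mL\sigma\sqrt d.$$

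Moreover, $F=\sum_jF_j(x_{S_j})$, where $F_j$ averages $f_j$ over a cube of dimension $|S_j|$. Each partial derivative of $F_j$ is $1/(2\sigma)$ times the difference of the means of $f_j$ over two opposite faces. Hence $\nabla F$ is Lipschitz with constant $\beta=mL\sqrt d/\sigma$.

Approximate each mean by the midpoint rule with $q=\lceil8d\kappa\rceil$ nodes per axis. The error in each mean is at most $L\sigma\sqrt d/q$. With at most $2mdq^{d-1}$ evaluations, we obtain a vector $g$ such that

$$\|g-\nabla F(x)\|\le mLd/q\le\epsilon/8.$$

Set $x^+=\Pi_X[x-g/\beta]$ and $h=x^+-x$. Then $-g-\beta h\in N_X(x^+)$. If $\beta\|h\|\le3\epsilon/8$, we return $x^+$, since

$$\operatorname{dist}(0,\nabla F(x^+)+N_X(x^+))\le2\beta\|h\|+\epsilon/8\le\epsilon.$$

Otherwise,

$$F(x^+)-F(x)\le-\frac\beta2\|h\|^2+\frac\epsilon8\|h\|\le-\frac{3\epsilon^2}{128\beta},$$

and we repeat from $x^+$. The number of iterations is $O(1+\beta(\Delta+mL\sigma\sqrt d)/\epsilon^2)$, which gives the bound. ∎

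### 4.2. Lower bounds

Let $S_1,\dots,S_m$ be disjoint blocks of size $d$, and write $x_j=x_{S_j}$. Let $X$ be a linear subspace and $x^0=0$.

We consider deterministic methods that know $X,L,\delta,\epsilon$ and may evaluate any term at any point. Such a method is *correct* if it returns a $(\delta,\epsilon)$-stationary point for all $L$-Lipschitz terms with $f(0)-\inf_Xf\le8mL\delta$.

Assume $\kappa\ge34$ and put $\theta=17/\kappa\le1/2$. Run a correct method on the terms $f_j\equiv0$, and let $\hat x$ be its output. Let $Q_j$ consist of $0$, $\hat x_j$ and the points at which $f_j$ was evaluated. The method makes at least $\sum_j(|Q_j|-2)$ evaluations.

For a unit vector $g\in\mathbb R^d$, define the convex cone

$$K(g)=\{tg+e:\ t\ge0,\ e\perp g,\ \|e\|\le\theta t\}.$$

Given $v\in X$ with unit blocks, call $j$ *blocked at $z$* if $Q_j\setminus\{z_j\}$ meets both $z_j+K(v_j)$ and $z_j-K(v_j)$.

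The next proposition adapts the hidden-direction constructions of [4, 12]. Those constructions avoid all nearly aligned pairs of queries. Here we allow such pairs, provided that they do not block too many terms at the same feasible point.

**Proposition 4.3.** *For every $v\in X$ with unit blocks, there is $z\in X$ at which more than $3m/4$ indices are blocked.*

*Proof.* Suppose that some $v$ has no such $z$. Define

$$H_g(y)=\max\{0,\ \|y-\langle g,y\rangle g\|-\theta\langle g,y\rangle\}.$$

This function is $3/2$-Lipschitz and vanishes exactly on $K(g)$. Set

$$\phi_j(y)=\min_{b\in Q_j}H_{v_j}(b-y)-\min_{a\in Q_j}H_{v_j}(y-a),\qquad f_j=\max\Big\{-\frac L3\phi_j,\ -8L\delta\Big\}.$$

Each $f_j$ is $L$-Lipschitz and vanishes on $Q_j$. So this instance is admissible, and the method again returns $\hat x$.

Along a line $y+tv_j$, the function $\phi_j$ has the form

$$\max\{0,\alpha+\theta t\}-\max\{0,\beta-\theta t\}.$$

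It is nondecreasing, with slope at least $\theta$ wherever either maximum is positive. At a point outside $Q_j$, both maxima vanish exactly when $j$ is blocked. Also, the truncation in $f_j$ is inactive at distance less than $8\delta$ from $\hat x_j$.

Now consider a line in $X$ with direction $v$, inside the Euclidean ball with centre $\hat x$ and radius $2\sqrt m\delta$. At each of its points, at least $m/4$ indices are not blocked. At most $m/16$ blocks are at distance $8\delta$ or more from the corresponding $\hat x_j$. Except at finitely many points, the slope of $f$ along the line is therefore at most

$$-\frac{3m}{16}\cdot\frac{L\theta}{3}=-\frac{17}{16}\epsilon.$$

Every segment allowed in (3) lies in this ball. So (3) fails at $\hat x$ for the step $\delta v$, contradicting correctness. ∎

**Theorem 4.4.** *Let $\kappa\ge34$.*

*(a) Let $d\ge2$, $m\ge1$ and $X=\mathbb R^{md}$, so that all variables are private. In the worst case, every correct method makes at least*

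$$m\Big(\frac34\Big(\frac\kappa{17}\Big)^{(d-1)/2}-2\Big)$$

*evaluations.*

*(b) Let $d\ge3$. There are $m$ and a subspace $X\subseteq\mathbb R^{md}$, depending only on $d$ and $\kappa$, for which every correct method makes, in the worst case, at least*

$$m\Big(\frac1{32\cdot9^d}\Big(\frac\kappa{17}\Big)^{d-2}-3\Big)$$

*evaluations.*

*Proof.* The unit vectors within distance $\theta$ of a line through the origin form a fraction

$$\frac{\int_0^\theta t^{d-2}(1-t^2)^{-1/2}\,dt}{\int_0^1t^{d-2}(1-t^2)^{-1/2}\,dt}\le\theta^{d-1}\tag{11}$$

of the sphere. The inequality follows by substituting $t=\theta t'$ in the numerator.

*Part (a).* We use the union bound of [4, 12]. Suppose that $|Q_j|\le\theta^{-(d-1)/2}$. By (11), there is a unit vector $v_j$ such that $K(v_j)$ contains no nonzero difference of two points of $Q_j$. With this choice, $j$ is never blocked. Choose the other blocks of $v$ as arbitrary unit vectors. By Proposition 4.3, more than $3m/4$ indices must have $|Q_j|>\theta^{-(d-1)/2}$.

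*Part (b).* The proof has four steps.

*Step 1: a net of directions.* Let $\mathcal G$ be a maximal $\theta$-separated subset of the unit sphere of $\mathbb R^d$. By (11), $|\mathcal G|\ge\theta^{1-d}$.

A unit vector within $2\theta$ of a two-dimensional subspace is within $3\theta$ of the unit circle of that subspace. This circle is covered by at most $4/\theta$ balls of radius $\theta$. A ball of radius $4\theta$ contains at most $9^d$ points of $\mathcal G$. Hence, for $g$ uniform on $\mathcal G$ and any subspace $E$ of dimension at most two,

$$\Pr[\operatorname{dist}(g,E)\le2\theta]\le\eta:=4\cdot9^d\theta^{d-2}.\tag{12}$$

*Step 2: the feasible set.* Put $q=\lfloor1/(4\eta)\rfloor$. The claim is trivial if $q=0$, so assume $q\ge1$ and let $r=4^q$.

Index the terms by the tuples $j=(g_1,\dots,g_r)\in\mathcal G^r$, so that $m=|\mathcal G|^r$. For $i=1,\dots,r$, let $v^i$ be the vector whose $j$-th block is $g_i$. Define

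$$X=\operatorname{span}\{v^1,\dots,v^r\}.$$

If $j$ is chosen uniformly, then $g_1,\dots,g_r$ are independent and uniform on $\mathcal G$. For each $i$, Proposition 4.3 provides a point

$$z^i=\sum_{l=1}^r\lambda_{il}v^l$$

at which $j$ is blocked for $v^i$ with probability greater than $3/4$. The coefficients $\lambda_{il}$ do not depend on $j$.

*Step 3: a common sign.* For $i\ne k$, set $\alpha_{ik}=\lambda_{ii}-\lambda_{ki}$. Colour the pair $\{i,k\}$ according to whether $\alpha_{ik}+\alpha_{ki}\ge0$.

Every two-colouring of the pairs of a $4^q$-element set has a monochromatic subset of size $q$ [6]. So there are a set $I$ with $|I|=q$ and a sign $\sigma\in\{-1,1\}$ such that

$$\sigma(\alpha_{ik}+\alpha_{ki})\ge0\qquad\text{for all distinct }i,k\in I.$$

Whenever $j$ is blocked at $z^i$, with $i\in I$, select a point of $Q_j$ on the side given by $\sigma$:

$$a_i=z^i_j+t_ig_i+e_i,\qquad \sigma t_i>0,\qquad \|e_i\|\le\theta|t_i|.$$

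*Step 4: the selected points rarely coincide.* Suppose that $a_i=a_k$ for distinct $i,k\in I$. Then

$$(t_i+\alpha_{ik})g_i-(t_k+\alpha_{ki})g_k+\zeta=e_k-e_i,\qquad \zeta=\sum_{l\ne i,k}(\lambda_{il}-\lambda_{kl})g_l.$$

The right side has norm at most $\theta(|t_i|+|t_k|)$. By Step 3,

$$\sigma(t_i+\alpha_{ik})+\sigma(t_k+\alpha_{ki})\ge|t_i|+|t_k|.$$

So one of the two coefficients has absolute value at least $(|t_i|+|t_k|)/2$. Dividing by it shows that

$$\operatorname{dist}(g_i,\operatorname{span}\{g_k,\zeta\})\le2\theta\quad\text{or}\quad\operatorname{dist}(g_k,\operatorname{span}\{g_i,\zeta\})\le2\theta.$$

The vector $\zeta$ depends on neither $g_i$ nor $g_k$. By independence and (12), this event has probability at most $2\eta$.

The number of distinct selected points is at least the number of selections minus the number of coinciding pairs. Consequently,

$$\frac1m\sum_j|Q_j|\ge\frac34q-2\eta\binom q2\ge\frac q2.$$

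The method thus makes at least $m(q/2-2)$ evaluations. Substituting the value of $q$ proves (b). ∎

**Remark 3.** The lower bounds are not caused by the norm $\|\cdot\|_S$. The proof of Proposition 4.3 also shows that $\hat x$ is not $(\sqrt m\delta,\epsilon/\sqrt m)$-Goldstein stationary for the restriction of $f$ to the Euclidean space $X$. This restriction is $\sqrt mL$-Lipschitz, so the ratio of Lipschitz constant to tolerance is again $\kappa$. Theorem 4.4 therefore holds for this Euclidean criterion as well.

For $\Delta=8mL\delta$, Theorems 4.1 and 4.4 give the following exponents of $\kappa$ in the worst-case number of evaluations per term. Logarithms and factors depending only on $d$ are omitted.

| Problem class | Lower exponent | Upper exponent |
|---|---|---|
| At most $s$ coupled variables per term | $(d-1)/2$ | $(d+s)/2+1$ |
| Arbitrary convex set $X$ | $d-2$ | $d+1$ |

In particular, no deterministic method has a bound $C(s,p)\,m\,\kappa^{as+bp+O(1)}$, valid for all $m,s,p$, with $a<1$ or $b<1/2$.

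## 5. Conclusions

The convergence guarantee of [2] extends to locally Lipschitz terms, with stationarity for the original constrained problem, once the penalty subproblems are tested at a scale much larger than $1/\tau$. The exponent of the evaluation cost depends on the size of the terms rather than on $n$. It is determined up to an additive constant both for general convex sets and for problems with a bounded number of coupled variables per term.

Several questions remain open. We have not closed the additive gaps in the table, nor determined the optimal exponent when $s$ and $p$ are both large. The construction in Theorem 4.4(b) uses linear constraints and a number of terms that grows very rapidly with $\kappa$. It therefore does not settle the exponent for fixed $m$, or for unconstrained problems coupled only through shared variables. The practical performance of the method has not been tested.
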